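# A Truthful Bandit Mechanism with Square-Root Regret for Demand Response with Divisible Offers

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution company can meet a time-varying shortage by paying consumers to cut demand, but it knows neither their costs nor how often they respond. For $n$ clusters of consumers and $T$ slots, Jain, Narayanaswamy, and Narahari (2014) gave a truthful mechanism with regret of order $n^{1/3}T^{2/3}$ that addresses one whole cluster per slot. They left the choice of subsets open. We keep their quadratic welfare function, allow offers to any subset of consumers, and allow one consumer per slot to be asked for a fraction of a unit. Our mechanism is dominant strategy incentive compatible and individually rational in every slot, for every realization of the responses and of its own coins. Its regret against the best divisible offers is at most
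$$89N\sqrt{ET}+O\big(E^2\log^3(2PET)\big).$$
Here $P$ is the number of consumers, $N$ bounds the cluster size, and $E\ge N$ bounds the shortages and half the costs. For long horizons and sufficiently many clusters, the leading term is optimal up to an absolute constant among mechanisms that have these incentive properties, respect a price cap, and learn only from unit offers.

## Introduction

Renewable generation often falls short of its forecast, and covering the gap on the spot market is expensive. A cheaper remedy is to pay consumers to use less. To do this well, the distribution company must elicit what a reduction costs each consumer and learn how often its offers are accepted. The two tasks interfere with each other, because a bid changes which responses the company gets to see.

Jain, Narayanaswamy, and Narahari (2014), henceforth JNN, avoid this interference by exploring all clusters independently of the bids and then freezing the estimates. The regret of their mechanism, MAB-MDR, grows as $T^{2/3}$ in the horizon and polynomially in the number of clusters. They propose offers to subsets of members and of clusters as the next problem. We solve that problem for divisible offers, and both dependences improve. Specifically, we

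- give a mechanism, MAB-RES, that is truthful and individually rational in every slot and on every realization, although its exploration depends on the bids (Theorems 1 and 2);
- bound its regret by $89N\sqrt{ET}+O(E^2\log^3(2PET))$ for every bounded shortage sequence fixed in advance, so that the number of clusters enters only through a logarithm (Theorem 3);
- obtain a deterministic version at an additive cost of $O(PE)$, and a version without fractional offers that keeps the same order of regret for $T\le N^2E$ (Corollaries 1 and 2);
- prove a matching lower bound of order $N\sqrt{ET}$, for long horizons and sufficiently many clusters, on slotwise truthful, individually rational mechanisms with capped prices that learn only from unit offers (Theorem 4).

The better exponent relies on the larger set of offers. With unit offers only, slotwise truthfulness with individually rational, capped prices forces regret of order $T^{2/3}$ in the worst case (Proposition 1).

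## Modeling Divisible Offers

Cluster $i$ has $n_i\le N$ members. They share a private cost per unit reduction (CPR) $c_i\in[0,c_{\max}]$ and an unknown acceptance rate (AR) $\lambda_i\in[0,1]$. We call $m_i=n_i\lambda_i$ the *capacity* of the cluster, and we write $P=\sum_i n_i$.

The horizon $T$ is known. The shortages $e^1,\dots,e^T$ are arbitrary but fixed in advance, and $e^t$ is revealed at the start of slot $t$. A slot with $e^t\le0$ calls for no offer, so we assume $e^t>0$. The company knows a positive multiple $E$ of $N$ such that $e^t\le E$ and $c_{\max}\le 2E$. The second condition is mild, since a unit that costs more than $2E$ is never worth buying.

Each cluster submits one bid $b_i\in[0,c_{\max}]$ at the outset. In slot $t$, member $\nu$ of cluster $i$ is asked to reduce by $a^t_{i\nu}\in[0,1]$ units for a payment $p^t_{i\nu}$. The offer is accepted if $\omega^t_{i\nu}=1$. The responses $\omega^t_{i\nu}$ are independent Bernoulli variables with mean $\lambda_i$ and, as in JNN, are outside the consumer's control. We call the whole array $\omega$ the *realization*.

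Offers and payments may depend on the bids, a random seed, the shortages so far, and the responses to earlier *unit* offers, that is, offers with $a^t_{i\nu}=1$. This last restriction prevents the company from learning for free through vanishingly small offers.

## A Parallel with Economic Dispatch

System operators call on generators in *merit order*, cheapest first. They also hold enough reserve to survive the loss of any one generator (Wood, Wollenberg, and Sheblé 2013). Both practices have a role here.

Consumers incur their cost only when they accept, so the merit order can be read from the bids. The ARs determine only how far down the order the company should go, and a small error in that decision has a quadratic cost.

The reserve solves the incentive problem. To pay a cluster correctly, the company must know what would have happened had that cluster bid higher. Such a bid moves at most $N$ units of capacity down the order. If the company samples $N$ units further than its next decision requires, it already holds the data needed for this counterfactual. The sampling decision is itself an offer that must be priced, so each earlier stage of learning needs one more reserve.

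## Utility Model

| Notation | Description |
|---|---|
| $n,\ P,\ T$ | Numbers of clusters, consumers and slots |
| $N,\ E$ | Bounds on cluster size and shortage |
| $c_i,\ b_i$ | True and reported CPR |
| $\lambda_i,\ m_i$ | AR and capacity |
| $a^t_{i\nu},\ p^t_{i\nu}$ | Amount requested and payment offered |
| $x_i^t=\sum_\nu a^t_{i\nu}$ | Total requested from cluster $i$ |

Table 1: Notation

A consumer's expected utility from an offer is $\lambda_i(p^t_{i\nu}-c_ia^t_{i\nu})$.

**Definition 1** *Dominant Strategy Incentive Compatibility (DSIC).* Fix any seed, realization, shortage sequence and bids of the other clusters. A mechanism is *slotwise DSIC* if the bid $b_i=c_i$ always maximizes $p^t_{i\nu}-c_ia^t_{i\nu}$, for each $t$ and $\nu$. It is *DSIC* if this bid always maximizes the sum of these quantities over $t$ and $\nu$.

The second property is the one defined by JNN, and the first implies it.

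**Definition 2** *Individual Rationality (IR) with capped prices.* Every offer satisfies $b_ia^t_{i\nu}\le p^t_{i\nu}\le c_{\max}a^t_{i\nu}$.

## Related Work on MAB Mechanisms

For pay-per-click auctions, Babaioff, Sharma, and Slivkins (2014) and Devanur and Kakade (2009) showed that deterministic truthfulness on every realization leads to losses of order $T^{2/3}$, in welfare and in revenue respectively. The cause is that payments depend on unobserved responses. Our reserves are a way around this obstacle, and our lower bounds build on their insight that truthful payments reveal information.

Babaioff, Kleinberg, and Slivkins (2015) obtain square-root regret with truthfulness in expectation over the seed, using large random rebates. Bhat et al. (2015) study multi-unit bandit procurement under Bayesian incentive constraints. For contextual procurement, Chen, Feng, and Zhao (2026) obtain $\tilde O(T^{2/3})$ regret with exact truthfulness and $\tilde O(\sqrt T)$ regret with approximate truthfulness. They ask for payment rules that can safely use adaptively collected data.

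Two papers select subsets of consumers for demand response. Both use unit offers and a loss that also charges for the uncertainty of the responses, so their guarantees are not directly comparable with ours. Li, Hu, and Li (2020) treat nonstrategic consumers. For time-varying targets they obtain $O(\sqrt{T\log T})$ regret, polynomial in the number of consumers. Jain and Gujar (2020) treat strategic consumers and report incentive compatibility with square-root regret. To our understanding, their benchmark is the outcome of a local search. Our benchmark is the global optimum, and our bound is polylogarithmic in the population.

Several of our tools are standard. The payment formula is due to Myerson (1981) and Archer and Tardos (2001). Shrinking shortlists go back to Even-Dar, Mannor, and Mansour (2006). That a second-order loss makes about $\sqrt T$ exploration rounds sufficient is familiar from dynamic pricing (Broder and Rusmevichientong 2012; Khezeli and Bitar 2016).

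## Social Welfare Regret

Up to a constant, JNN's welfare in slot $t$ is the negative of
$$\Lambda^t(x)=\Big(e^t-\sum_i\lambda_ix_i\Big)^2+\sum_i\lambda_ic_ix_i .$$
As in their paper, the square is applied to the expected reduction. The regret under truthful bidding is
$$R=\mathbb E\sum_{t=1}^T\Big(\Lambda^t(x^t)-\min_{0\le x_i\le n_i}\Lambda^t(x)\Big).$$
The minimum includes every offer available in JNN's model, so an upper bound on $R$ also holds against their benchmark.

## MAB-RES: A Mechanism with Reserves

Write $k\prec j$ if cluster $k$ bids less than cluster $j$, with ties broken by index. A set of clusters is a *prefix* if it contains all predecessors of its members. For a nonnegative vector $v$ of capacities, the *position* of cluster $j$ is
$$\phi_j[v]=b_j/2+\sum_{k\prec j}v_k .$$
The true position is $\phi_j=\phi_j[m]$.

We divide the shortages into *bands* $(H-N,H]$, for $H=N,2N,\dots,E$. After a common screening phase, each band is handled separately, using only its own slots. The definitions below refer to the full realization. Lemma 1 will show that every entry the mechanism needs has been observed.

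**Tests.** Let
$$L=5\ln(2PET),\qquad K_0=1+\lceil\log_2P\rceil,\qquad \rho_l=2^{l-K_0}.$$
Let $K$ be the least integer above $K_0$ with $\rho_K\ge16EL/N^2$. Then $K=O(L)$ and $N^2\rho_K=O(N^2+EL)$. Put
$$\epsilon_l=\sqrt{L/\rho_l},\qquad N_l=N/\min(1,\rho_l).$$

A test $l\le K_0$ occupies slot $l$ and is shared by all bands. In it, the seed *marks* each consumer independently with probability $\rho_l$. A test $l>K_0$ occupies $\rho_l$ slots of the band, and every consumer is marked in each of them.

Let $\rho_lY_j^l$ be the number of responses equal to $1$ among the marked members of cluster $j$ during test $l$. Then $\mathbb E Y_j^l=m_j$ and $0\le Y_j^l\le N_l$. Write $\phi_j^l=\phi_j[Y^l]$.

**Shortlists.** For $q=1,\dots,K+2$, let $H_q=E$ if $q\le K_0$ and $H_q=H$ otherwise. Define
$$\theta_{l,q}=\big(\sqrt{H_q}+\epsilon_l\big)^2+(K+2-q)N_l,$$
$$A^q=\{j:\ \phi_j^l\le\theta_{l,q}\text{ for all }l\le\min(q-1,K)\}.$$
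The last term of $\theta_{l,q}$ is the reserve. Every old test is reapplied at each stage with one reserve fewer, so that
$$\theta_{l,q'}+N_l\le\theta_{l,q}\qquad\text{whenever }q<q'. \tag{1}$$
The shortlists are nested prefixes, and $A^1$ contains all clusters.

**Dispatch.** The *core* is $C=\{j\in A^{K+1}:\phi_j^K\le H-3N\}$. A cluster is *deep* if $\phi_j^K\le H-4N$.

The slots of a band that follow its tests are its *main slots*, and some of them are *surveys*. In a main slot, let $\hat m_j$ be the average of $\sum_\nu\omega^{t'}_{j\nu}$ over earlier main slots $t'$ of the band. The average runs over all of these slots if $j$ is deep, and over the surveys only if it is not.

Let $F(g,v)=0$ for $g\le0$ and $F(g,v)=\min(1,g/v)$ for $g>0$, where $g/0=\infty$. Set
$$f_j=\begin{cases}1&j\in C,\\ F\big(e^t-\phi_j[\hat m],\,\hat m_j\big)&j\in A^{K+2}\setminus C,\\ 0&\text{otherwise.}\end{cases}\tag{2}$$

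---

**Algorithm 1: MAB-RES**

1. (Screening) In slot $l=1,\dots,K_0$, make unit offers to the marked members of the clusters in $A^l$.
2. In each later slot, find the band of $e^t$ and take the next step of that band's schedule.
   - (Calibration) For $l=K_0+1,\dots,K$, spend $\rho_l$ slots making unit offers to all members of the clusters in $A^l$.
   - (Survey) Number the remaining slots of the band $s=1,2,\dots$. If $s=1+Nu^2$ for an integer $u\ge0$, make unit offers to all members of the clusters in $A^{K+1}$.
   - (Dispatch) Otherwise request $x_j^t=n_jf_j$ from cluster $j$, filling its members in index order.
3. Let $a^t_{i\nu}(z)$ be the amount that these rules prescribe under bids $(z,b_{-i})$, with the same seed and realization. Offer the payment
$$p^t_{i\nu}=b_i\,a^t_{i\nu}(b_i)+\int_{b_i}^{c_{\max}}a^t_{i\nu}(z)\,dz .$$

---

If $0<f_j<1$, then $e^t$ lies in the open interval $(\phi_j[\hat m],\phi_j[\hat m]+\hat m_j)$. These intervals are disjoint, so at most one consumer per slot receives a fractional offer.

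## Analysis of MAB-RES

We first show that the mechanism can be run and has the stated incentive properties. These arguments hold for every realization. We then bound the regret.

**Lemma 1** *For every $z\ge b_i$, the amount $a^t_{i\nu}(z)$ can be computed from the information available at the start of slot $t$ in the run with bids $b$. Hence all offers and payments can be computed.*

*Proof:* We use induction on $t$, so the prescribed offers have been made in all earlier slots. Primes denote quantities under the bids $(z,b_{-i})$.

Let $j\prec' i$. The predecessors of $j$ under $b$ are its predecessors under $(z,b_{-i})$, possibly together with $i$. Since $Y_i^l\le N_l$,
$$\phi_j^l\le\phi_j'^{\,l}+N_l\le\phi_i'^{\,l}+N_l. \tag{3}$$

To decide whether $i\in A'^{\,q}$, check the conditions $\phi_i'^{\,l}\le\theta_{l,q}$ in increasing order of $l$, and stop at the first failure. Suppose the check reaches $l<q$. By (3) and (1), for every $h<l$ and every $j\prec' i$,
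$$\phi_j^h\le\theta_{h,q}+N_h\le\theta_{h,l}.$$
Thus $j\in A^l$, and $Y_j^l$ was observed. So $\phi_i'^{\,l}$ is known and the check can proceed. This settles the test slots and the surveys, and it also decides whether $i\in C'$.

It remains to treat a dispatch slot with $i\in A'^{\,K+2}\setminus C'$. We need $\hat m_i'$ and $\hat m_j'$ for all $j\prec' i$.

By (3) and (1), each such $j$ belongs to $A^{K+1}$, so it took part in every survey. The value $\phi_j'^{\,K}$ is known from the check above. If $j$ is deep under the new bids, then (3) and $N_K=N$ give $\phi_j^K\le H-3N$. Then $j\in C$, and its responses were observed in every main slot. In both cases $\hat m_j'$ is known.

Finally, $\phi_i^l\le\phi_i'^{\,l}$ for all $l$, so $i\in A^{K+1}$. Since $i\in A'^{\,K+2}\setminus C'$, it is not deep under the new bids. Therefore $\hat m_i'$ is its survey average, which was observed. □

**Lemma 2** *The amount $a^t_{i\nu}(z)$ is nonincreasing in $z$.*

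*Proof:* The scores $Y^l$ do not depend on the bids, and raising $z$ can only add predecessors of $i$. So every $\phi_i^l$ is nondecreasing in $z$, and the indicators of $i\in A^q$ and $i\in C$ are nonincreasing. This covers tests and surveys.

A cluster in $A^{K+2}\setminus C$ is not deep. In a dispatch slot we therefore have
$$f_i=\max\Big(\mathbf 1[i\in C],\ \mathbf 1[i\in A^{K+2}]\,F\big(e^t-\phi_i[\hat m],\bar m_i\big)\Big),$$
where $\bar m_i$ is the survey average of $i$ and does not depend on $z$. For any other cluster $j$, the position $\phi_j^K$, and hence $\hat m_j$, is the same for all $z$ at which $j$ precedes $i$. Thus $\phi_i[\hat m]$ is nondecreasing and $f_i$ is nonincreasing. Each member's amount is a nondecreasing function of $f_i$. □

**Theorem 1** *MAB-RES is IR with capped prices.*

*Proof:* By Lemma 2, the integral in step 3 lies between $0$ and $(c_{\max}-b_i)\,a^t_{i\nu}(b_i)$. □

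**Theorem 2** *MAB-RES is slotwise DSIC.*

*Proof:* Write $a=a^t_{i\nu}$. Bidding $c_i$ in place of $b_i$ raises $p^t_{i\nu}-c_ia^t_{i\nu}$ by $\int_{c_i}^{b_i}(a(z)-a(b_i))\,dz$. By Lemma 2, this is nonnegative whether $b_i>c_i$ or $b_i<c_i$. □

From now on the bids are truthful. Associate with cluster $j$ the interval $I_j=[\phi_j,\phi_j+m_j]$. These intervals have disjoint interiors. An allocation with fractions $f_j=x_j/n_j$ *covers* the set
$$J=\bigcup_j[\phi_j,\phi_j+f_jm_j].$$
It is *ordered* if $f_j>0$ implies $f_k=1$ for all $k\prec j$. We ignore sets of measure zero.

**Lemma 3** *An optimal allocation in slot $t$ covers $J^*=[0,e^t]\cap\bigcup_jI_j$. If an ordered allocation covers $J$, and $J$ differs from $J^*$ only within distance $D$ of $e^t$, then its regret in the slot is at most $D^2$.*

*Proof:* Among allocations with a given total reduction, an ordered one is cheapest. For an ordered allocation, put $M_j=\sum_{k\prec j}m_k$ and $y_j=f_jm_j$. Then
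$$2\int_{\phi_j}^{\phi_j+y_j}\psi\,d\psi=c_jy_j+(M_j+y_j)^2-M_j^2 .$$
Summing over $j$ gives $\Lambda^t=(e^t)^2+2\int_J(\psi-e^t)\,d\psi$, which is minimized by $J^*$. One of $J$ and $J^*$ contains the other, so their difference lies on one side of $e^t$. The regret is at most $2\int_0^Dv\,dv=D^2$. □

Let $G$ be the event that, in every completed test $l$ of every band,
$$\Big|\sqrt{\phi_j^l}-\sqrt{\phi_j}\Big|\le\epsilon_l\quad\text{for all }j. \tag{4}$$

**Lemma 4** *The complement of $G$ contributes at most $K$ to the regret.*

*Proof:* Let $X$ be a sum of independent Bernoulli variables with mean $\mu$. Chernoff's bound on either tail, at a point $x$, is $\exp(-(x\ln(x/\mu)-x+\mu))$. Applying $\ln u\le u-1$ at $u=\sqrt{\mu/x}$ shows that $x\ln(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$. Hence
$$\Pr\big(|\sqrt X-\sqrt\mu|>\sqrt L\big)\le2e^{-L}.$$

Apply this to $X=\rho_l\sum_{k\prec j}Y_k^l$. Adding $b_j/2$ under both square roots can only reduce their difference, so (4) fails for a given test and cluster with probability at most $2e^{-L}$. There are at most $KE$ tests and $P$ clusters.

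A slot with expected reduction $Z=\sum_i\lambda_ix_i$ has regret at most
$$E^2+Z^2+2EZ=(E+Z)^2, \tag{5}$$
which is at most $4P^2E^2$. The contribution is therefore at most $8K(PE)^3Te^{-L}\le K$. □

On $G$, the definition of the shortlists gives two facts:
$$\phi_j\le H_q\ \Longrightarrow\ j\in A^q, \tag{6}$$
$$j\in A^{l+1}\ \Longrightarrow\ \sqrt{\phi_j}\le\epsilon_l+\sqrt{\theta_{l,l+1}}\qquad(1\le l\le K). \tag{7}$$

**Lemma 5** *The test slots contribute $O(E^2L^3)$ to the regret on $G$.*

*Proof:* Consider a screening test $q\le K_0$. Given the earlier tests, $Z$ is a sum of independent variables in $[0,1]$ with mean $\mu_q=\rho_q\sum_{j\in A^q}m_j$. So its conditional second moment is at most $\mu_q^2+\mu_q$.

We have $\mu_1\le1$. Let $q=l+1\ge2$, and suppose (4) holds for test $l$. This event contains $G$ and is independent of the marks of test $q$. By (7), every $j\in A^q$ has
$$\phi_j\le4E+6\epsilon_l^2+2KN_l .$$
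The capacity of $A^q$ exceeds the position of its last cluster by at most $N$. Since $\rho_q=2\rho_l\le1$,
$$\mu_q\le4E+12L+4KN+N=O(EL).$$
By (5), the $K_0$ screening slots contribute $O(E^2L^3)$ in total.

Now consider a calibration test $q=l+1>K_0$, so that $\rho_l\ge1$ and $N_l=N$. By (6), the offers cover $J^*$. By (7), every $j\in A^q$ has
$$\phi_j\le H+4\epsilon_l\sqrt E+5\epsilon_l^2+2KN.$$
Since $e^t>H-N$, Lemma 3 applies with $D=O(\epsilon_l\sqrt E+\epsilon_l^2+KN)$. The whole test costs at most
$$\rho_qD^2=O(LE+L^2+K^2N^2\rho_q).$$
Summing over $q$ gives $O(L^3E+L^2N^2)$ for each band, and there are $E/N$ bands. □

**Lemma 6** *Condition on the marks and on all responses in the test slots, and suppose $G$ holds. A survey has regret at most $25N^2$. A dispatch slot numbered $s$ has expected regret at most*
$$\frac{4E}{s-1}+\frac{32N^{3/2}}{\sqrt s}.$$

*Proof:* We have $\epsilon_K\le N/(4\sqrt E)$, so $2\epsilon_K\sqrt y+\epsilon_K^2\le N$ for all $y\le3E$. Consequently $\phi_j^K\le H+N$ on $A^{K+2}$, and $\phi_j^K\le H+2N\le 3E$ on $A^{K+1}$. Together with (4), this gives
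$$|\phi_j^K-\phi_j|\le N\qquad\text{for }j\in A^{K+1}. \tag{8}$$

A survey covers $J^*$ by (6), and it covers nothing beyond $H+4N$ by (8). Lemma 3 applies with $D=5N$.

Next consider a dispatch slot. The vector with entries $F(e^t-\phi_j[\hat m],\hat m_j)$ is ordered, and $C$ and $A^{K+2}$ are prefixes. Coordinatewise maxima and minima of ordered vectors are ordered, so the allocation (2) is ordered.

By (8), the interval of a core cluster ends at or before $H-N<e^t$. By (6), the interval of a cluster outside $A^{K+2}$ starts after $H\ge e^t$. So $J$ and $J^*$ can differ only on the intervals of clusters $j\in A^{K+2}\setminus C$.

For such a cluster and $u\in[0,1]$, the point $\phi_j+um_j$ is covered exactly when $\phi_j[\hat m]+u\hat m_j<e^t$. These two positions differ by at most
$$\delta=\max_{j\in A^{K+2}}\Big|\sum_{k\preceq j}(\hat m_k-m_k)\Big|,$$
because their difference is a convex combination of two consecutive partial sums. By Lemma 3, the regret is at most $\delta^2$.

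The conditioning fixes the shortlists and the deep clusters. The estimates $\hat m_j$ are then independent and unbiased. The variance of $\hat m_j$ is at most $m_j$ divided by the number of slots averaged. Doob's $L^2$ maximal inequality gives
$$\mathbb E\delta^2\le4\sum_{j\in A^{K+2}}\operatorname{Var}\hat m_j .$$

The deep clusters of $A^{K+2}$ have intervals inside $[0,H]$. Their total capacity is thus at most $E$, and they average $s-1$ slots. The other clusters of $A^{K+2}$ have intervals inside $[H-5N,H+3N]$ by (8). Their total capacity is at most $8N$, and they average $\lceil\sqrt{s/N}\rceil$ surveys. The bound follows. □

**Theorem 3** *For all CPRs, ARs and shortage sequences in the model, the regret of MAB-RES satisfies*
$$R\le89N\sqrt{ET}+O\big(E^2\log^3(2PET)\big),$$
*with an absolute implied constant.*

*Proof:* A band with $T_H$ main slots has at most $1+\sqrt{T_H/N}$ surveys. By Lemma 6, its main slots contribute at most
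$$(25+64)N^{3/2}\sqrt{T_H}+25N^2+4E(1+\ln T)$$
on $G$. There are $E/N$ bands, so Cauchy–Schwarz gives $\sum_H\sqrt{T_H}\le\sqrt{ET/N}$. Summing over the bands and adding Lemmas 4 and 5 completes the proof. □

**Corollary 1** *There is a deterministic mechanism that satisfies Theorems 1 and 2 and has regret at most $89N\sqrt{ET}+O(PE+E^2L^3)$.*

*Proof:* Set $K_0=1$, so that $\rho_1=1$. Carry out test 1 by making one unit offer to every consumer, to at most $E$ consumers per slot. By (5), this costs at most $4E^2\lceil P/E\rceil$. The rest of the analysis is unchanged. □

**Corollary 2** *If each $x_j^t$ is rounded down to an integer, MAB-RES makes only unit offers and still satisfies Theorems 1 and 2. Its regret is at most $153N\sqrt{ET}+2T+O(E^2L^3)$, which is $O(N\sqrt{ET}+E^2L^3)$ when $T\le N^2E$.*

*Proof:* Rounding leaves the unit offers unchanged and preserves monotonicity, so Lemmas 1 and 2 still hold. It affects only a cluster with $0<f_j<1$. For that cluster $\phi_j[\hat m]+f_j\hat m_j=e^t$, so its covered interval ends within $\delta$ of $e^t$. Rounding shortens the interval by at most $1$. In Lemma 6, the bound $\delta^2$ becomes $(\delta+1)^2\le2\delta^2+2$. □

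## Lower Bounds

We use the following standard fact (Myerson 1981; Archer and Tardos 2001). Suppose an agent's utility is $p(b)-cX(b)$ and truthful bidding is optimal for every $c\in[0,c_{\max}]$. Then $X$ is nonincreasing, and the truthful utility $u$ satisfies
$$u(c)=u(c_{\max})+\int_c^{c_{\max}}X(z)\,dz. \tag{9}$$
Under Definition 2, $u(c_{\max})=0$.

**Theorem 4** *Let $c_{\max}=2E$, let there be $n\ge2E/N$ clusters of size $N$, and let $T\ge(E/N)\lceil2^{12}E^4/N^5\rceil$. Consider any mechanism in our model, possibly randomized, that is IR with capped prices. Its worst-case regret is at least*

*(a) $N\sqrt{ET}/20000$ if it is slotwise DSIC;*

*(b) $N^{3/2}\sqrt T/20000$ if it is DSIC;*

*(c) $E^2/10$ in any case.*

*Proof:* For (c), let all costs be zero and $e^1=E$. Let the ARs be all $1$ or all $1/2$, with equal probability. A total request $x$ in slot 1 has average regret $\frac12[(E-x)^2+(E-x/2)^2]\ge E^2/10$.

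For (a) put $B=\lceil E/(3N)\rceil$, and for (b) put $B=1$. Let
$$\tau=\lfloor T/B\rfloor,\qquad \eta^2=N^{3/2}/\sqrt\tau.$$
The condition on $T$ gives $\tau\ge1$ and $\eta\le N^2/(8E)\le N/8$.

*The instance.* For $k=0,\dots,B-1$, let $\beta_k=3Nk$. Block $k$ consists of two clusters:

- cluster $i_k$, with AR $1$ and cost $\beta_k+z_k$;
- cluster $j_k$, with capacity $N/4+\sigma_k\eta$ and cost $\beta_k+N/2$.

All other clusters have AR zero and can be ignored. The signs $\sigma_k$ are uniform on $\{-1,1\}$. Each $z_k$ equals $0$, equals $2N$, or is uniform on $[0,2N]$, with probability $1/3$ each. All these choices are independent.

Stage $k$ consists of $\tau$ consecutive slots with shortage $\beta_k/2+Q_k+N$, where $Q_k$ is the capacity of the earlier blocks. Any leftover slots are arbitrary. Since $3N(B-1)+N\le E$, all shortages and costs are admissible. Let $\bar R$ be the regret averaged over this prior.

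*The optimum in stage $k$.* Write $z=z_k$ and $m=m_{j_k}$. The optimum uses the earlier blocks fully and the later ones not at all. It uses $j_k$ fully if $z>N/2$ and not at all if $z<N/2$. From $i_k$ it requests
$$x^*(z)=\begin{cases}N-z/2&z<N/2,\\ \max(0,\ N-m-z/2)&z>N/2.\end{cases}$$
To verify this, let $y_h=\lambda_hx_h$ and $Z=\sum_hy_h$, with stars for the allocation just described. Its marginal value is
$$\pi=2(e^t-Z^*)=\beta_k+\min\big(z,\ 2(N-m)\big),$$
where $2(N-m)\in[5N/4,7N/4]$. Clusters cheaper than $\pi$ are fully used, and dearer ones are unused. Expanding the square shows that any allocation has excess loss
$$(Z-Z^*)^2+\sum_h|c_h-\pi|\,|y_h-y_h^*|\ \ge0. \tag{10}$$

*Two sources of regret.* Let $\bar r_k$ be the expected regret per slot in stage $k$. Let $S_k$ be the expected number of unit offers to $j_k$ up to the end of stage $k$, given $z_k=0$ and $\sigma_k=1$. This event has probability $1/6$. On it, each such offer adds at least $\frac14\cdot\frac N2$ to the term of $j_k$ in (10). Therefore
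$$\bar R\ge\sum_k\tau\bar r_k\qquad\text{and}\qquad\bar R\ge\sum_k NS_k/48. \tag{11}$$
Put $\xi=\eta/50$. We will show that $\bar r_k<\xi^2$ implies $S_k\ge N^2/(74\eta^2)$.

*Payments reveal $\sigma_k$.* Fix the seed, the realization and all parameters except $z_k$. When $i_k$ bids $\beta_k+z$, let $X(z)$ be its total request in stage $k$. For $z\le 2N$, let $r(z)$ be the average regret per slot in that stage.

Let $U$ be the sum of $p-\beta_ka$ over the offers to $i_k$ in the stage when $z=0$. By (9), $X$ is nonincreasing and
$$U=\int_0^{2E-\beta_k}X(z)\,dz.$$
In case (b) the stage is the whole horizon, so DSIC suffices for this step.

We compare $X(z)/\tau$ with $x^*(z)$ in three ranges.

- If $|z-N/2|<\xi$, they differ by at most $N$.
- For the other $z\le2N$, every $h\ne i_k$ has $|c_h-\pi|\ge\xi$. By (10) and Jensen's inequality, they differ by at most $\sqrt{r(z)}+r(z)/\xi$.
- For $z\ge2N$ we have $x^*(z)=0$. Monotonicity and (10) give $X(z)/\tau\le X(2N)/\tau\le4r(2N)/N$.

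The expectation of $r(z)$ is at most $3\bar r_k$, both for $z$ uniform on $[0,2N]$ and for $z=2N$. Let $u^*=\int_0^\infty x^*(z)\,dz$. If $\bar r_k<\xi^2$, then
$$\mathbb E\,|U/\tau-u^*|\le2N\xi+2N(\sqrt3+3)\xi+\frac{24E\xi^2}{N}\le12N\xi<\frac{N\eta}4,$$
where we used $\xi\le N^2/(400E)$.

Direct integration gives
$$u^*=\frac{7N^2}{16}+\Big(\frac{3N}4-m\Big)^2=\frac{11N^2}{16}+\eta^2-\sigma_kN\eta .$$
By Markov's inequality, comparing $U/\tau$ with $11N^2/16+\eta^2$ identifies $\sigma_k$ with error probability below $1/4$.

*The information required.* The quantity $U$ is a function of the other parameters, the seed, and the responses observed up to the end of stage $k$ in the run with $z_k=0$. The shortages up to that point do not depend on $\sigma_k$. The laws of these data under $\sigma_k=1$ and $\sigma_k=-1$ thus have total variation distance at least $1/2$. By Pinsker's inequality and the chain rule for relative entropy,
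$$\frac12\le S_k\,\mathrm{kl}\Big(\frac14+\frac\eta N,\ \frac14-\frac\eta N\Big)\le\frac{37\eta^2}{N^2}\,S_k .$$
The last step uses $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ for Bernoulli distributions. This proves the implication.

For every $k$ we now have
$$\tau\bar r_k+\frac{NS_k}{48}\ge\min\Big(\frac{\tau\eta^2}{2500},\ \frac{N^3}{3552\,\eta^2}\Big)=\frac{N^{3/2}\sqrt\tau}{3552}.$$
By (11), $\bar R\ge BN^{3/2}\sqrt\tau/7104$. This gives (b) directly. It gives (a) because $\tau\ge T/(2B)$ and $B\ge E/(3N)$. □

When $E=O(N)$, part (b) shows that the leading term of Theorem 3 is optimal in order even under JNN's weaker, summed form of DSIC.

The last result explains why we enlarged the set of offers. It adapts the argument of Babaioff, Sharma, and Slivkins (2014) and Devanur and Kakade (2009) to the quadratic loss.

**Proposition 1** *Let $n=2$, $N=E=1$ and $c_{\max}=2$. A mechanism that makes only unit offers, is slotwise DSIC, and is IR with capped prices has worst-case regret at least $T^{2/3}/512$, even against JNN's benchmark.*

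*Proof:* Let $\eta=T^{-1/3}/16$ and $e^t=7/8$. Let $\lambda_1=1/2$, $c_1=z$, $\lambda_2=1/2+\sigma\eta$ and $c_2=1/2$, where $\sigma$ is a uniform sign. Relative to making no offer, the losses are

- $z/2-5/8$ for cluster 1 alone;
- $-3/8-\sigma\eta/4+\eta^2$ for cluster 2 alone;
- $z/2-1/2+3\sigma\eta/4+\eta^2$ for both.

If $|z-1/2|\le\eta/8$, then including cluster 1 when $\sigma=1$, or excluding it when $\sigma=-1$, costs at least $\eta/8$. If $z=0$, every offer to cluster 2 costs at least $1/16$. In all these cases a single cluster is optimal. Let $R$ be the worst-case regret.

By (9), the payment to cluster 1 in slot $t$ at bid $0$ equals the threshold bid below which it receives an offer in that slot. Draw $t$ uniformly, and draw $z$ uniformly from $[1/2-\eta/8,1/2+\eta/8]$. Guess $\sigma=-1$ if this payment exceeds $z$, and $\sigma=1$ otherwise. The guess errs with probability at most $8R/(\eta T)$.

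The guess uses only the run at bid $0$, which samples cluster 2 at most $16R$ times in expectation. Each sample contributes relative entropy at most $17\eta^2$. So either $8R/(\eta T)\ge1/4$, or Pinsker's inequality gives $272R\eta^2\ge1/2$. Both alternatives imply the bound. □

## Conclusion and Future Work

With divisible offers and JNN's quadratic welfare function, exact truthfulness on every realization is compatible with square-root regret. For long horizons and sufficiently many clusters, the optimal rate in the class covered by Theorem 4(a) is $N\sqrt{ET}$. It is governed by the size of the largest cluster and the range of shortages, and it does not depend on the number of clusters. The reserves are what allow data collected under the influence of the bids to be used for payments.

Several questions remain open. Our analysis does not cover a loss that charges for the variance of the responses, since the merit order would then depend on the unknown ARs. We have not determined the optimal rate under summed DSIC when $E$ is much larger than $N$. It would also be useful to treat consumers who decline offers strategically or revise their bids over time.
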